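\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\stmt}[1]{\smallskip\textit{#1:}}
\newcommand{\seeapp}[1]{\textit{Proof:} See Appendix~#1.\hfill$\blacksquare$\smallskip}

\begin{document}
\title{The Cost of Self-supervision in Local Reconstruction of Sparsely Sensed Fields: Linear in the Stride, Logarithmic in the Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-supervised prior must be learned from the same sparse measurements that it is meant to complete. This paper determines how many measurements that takes. The field is an arbitrary bounded tensor, read by uniformly scattered sensors in Gaussian noise of known variance. The benchmark is the best of all nonlinear local rules with a window of $K$ sites and a stride of $S$ sites, chosen with knowledge of the ground truth. Let $M$ be the expected number of sensors and $m\ge1$ the expected number per window. For fixed $m$, noise level and tensor order, a self-supervised estimator comes within $\sqrt{(S+\log K)/M}$ of the benchmark in mean squared error, up to a polylogarithmic factor in this ratio. On sufficiently fine grids no estimator has a better rate. The constant is exponential in $m$, which cannot be avoided. No rank, smoothness, sparsity or stationarity is assumed. The key is a universality theorem: for every bounded field, the optimal local rule is approximated by attention over Tucker tensors with sparse cores, whose sparsity does not depend on the resolution. The rate-optimal estimator uses exhaustive search. For unit stride, a polynomial-time algorithm keeps the logarithmic sensor count, at a slower polynomial rate.
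\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{adio} maps and ocean sound speed fields are wanted on fine grids, but are measured at few locations. Filling the gaps requires a prior. Supervised priors are trained on historical or simulated fields \cite{Radio,AE}. They are expressive, but they can fail when the field at hand differs from the training set. Untrained priors \cite{TNN} need no such data, but their complexity is fixed beforehand.

FieldFormer \cite{FF} offers a third route. It cuts the observed tensor into cubes with a given window and stride, compares the cubes by attention, and uses the result as the sparse core of a Tucker model. Its authors ask whether a prior of the right complexity can be extracted from the sparse sample alone. Their experiments suggest that it can, even against trained competitors. Their theory bounds the error through a parameter count and a representation error, and leaves the comparison with supervision open.

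There is a reason to doubt that self-supervision can win this comparison. A supervised rule may behave differently for every arrangement of sensors in its window. A window of $K$ sites admits about $K^t/t!$ arrangements of $t$ sensors. When the sample has far fewer than $K$ sensors, it does not even contain most offsets between \emph{two} sensors. Without smoothness, one offset appears to say nothing about the next. This leads to the question: \textit{How many sensors does self-supervision need in order to match every local supervised prior, on every bounded field?}

\noindent{\bf Contributions.}
We answer this question for uniformly scattered sensors and Gaussian noise of known variance. Let $M$ and $m\ge1$ be the expected numbers of sensors in the region and in one window. Let $S$ be the number of sites in one stride block, and put $\delta=(S+\log K)/M$. In this summary $m$, the noise level and the tensor order are fixed.
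\begin{enumerate}
\item \emph{Sparse cores are universal} (Theorem 1). For every bounded field, attention over sparse-core Tucker tensors comes within $\varepsilon$ of the optimal local risk. It needs only $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ active frequencies in total.
\item \emph{Self-supervision matches the benchmark} (Theorem 2). A penalized masked loss selects the sparsity automatically and has regret $O(\sqrt\delta\log^{5/2}(e/\delta))$ for $\delta\le1$.
\item \emph{The rate is optimal up to that logarithm} (Theorem 3). On sufficiently fine grids, every estimator has worst-case regret $\Omega(\sqrt\delta)$ for $\delta\le1$. The sensor count needed for a small fixed regret has order $S+\log K$.
\item \emph{The logarithmic count is achievable efficiently} (Theorem 4). For $S=1$, a polynomial-time spectral method has regret $O(\delta^{1/100})$.
\end{enumerate}
The constants in the upper bounds are $e^{O(m)}$, and Proposition 1 shows that exponential dependence on $m$ is necessary. Our estimators use the ingredients of \cite{FF} in a different arrangement. We prove no guarantee for the FieldFormer algorithm itself.

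\noindent{\bf Notations:}
For a finite set $X$, $\E_{u\in X}$ is the uniform average. The function $\clip$ projects onto $[-1,1]$. Logarithms are natural. The letters $C,c$ denote positive constants that depend only on the tensor order $d$ and the noise level $\sigma$, and may change between occurrences. As a subscript, $c$ indexes a cell.

\section{Problem Statement and Prior Art}

We first define the sensing model and the benchmark, and then review related results.

\subsection{Problem Setup}

The field is an arbitrary function $x:\Z^d\to[-1,1]$. Fix window sizes $K_l$ and strides $S_l$ dividing $K_l$, for $l=1,\dots,d$. Put $K=\prod_lK_l$ and $S=\prod_lS_l$. The window, the cells and the enlarged cells are
\begin{align*}
W&=\textstyle\prod_l\{-\lfloor K_l/2\rfloor,\dots,\lceil K_l/2\rceil-1\},\\
B_c&=\textstyle\prod_l\big(c_lK_l+\{0,\dots,K_l-1\}\big),\\
T_c&=\textstyle\prod_l\big(c_lK_l-\lfloor K_l/2\rfloor+\{0,\dots,2K_l-1\}\big),\qquad c\in\Z^d.
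\end{align*}
Note that $B_c+W\subset T_c$. The region $D$ to be reconstructed is a union of $N$ cells. Sums and averages over $c$ refer to these cells.

Each site $v$ of $\bigcup_cT_c$, which is $D$ with a margin, independently carries a Poisson number of sensors with mean $\rho$. Each sensor reports $y=x(v)+\text{noise}$. The noises are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. Binary masks are treated in Corollary 1. Throughout,
\begin{equation}
m=\rho K\ge1,\qquad M=\rho|D|=mN,\qquad \Lambda=S+\log K,\qquad \delta=\Lambda/M .
\end{equation}

The \emph{context} $Z_u$ of a site $u$ is the collection of pairs $(v-u,y)$ over the sensors with $v\in u+W$. Let $s(u)$ be the residue of $u$ modulo $(S_1,\dots,S_d)$.

\stmt{Definition 1 (Local Rule and Regret)} A local rule is any measurable function $g(s,Z)\in[-1,1]$. Its risk is
\[
R(g)=\E_{u\in D}\,\E\big(g(s(u),Z_u)-x(u)\big)^2 ,
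\]
and $R^*(x)=\inf_gR(g)$. An estimator $\hat x$ is any function of all the measurements, possibly randomized. Its regret is
\begin{equation}
\Reg(\hat x;x)=\E_{u\in D}\,\E\big(\hat x(u)-x(u)\big)^2-R^*(x).
\end{equation}

Local rules include convolutional networks of any width and depth with this receptive field and stride. They include transformers acting within a window, with arbitrary positional embeddings, and local kriging with any stationary covariance. The infimum is taken with $x$ known, so no training set can bring any of these methods below $R^*(x)$.

\subsection{Prior Art and Challenges Ahead}

\noindent\textbf{Covering-number guarantees:} The bounds in \cite{Radio,FF} add a generalization error to a representation error. In \cite{FF}, the former counts all entries of the factor matrices. Its single-head sound speed model has 4860 such entries, against at most 2400 observations. Such bounds do not explain success with far fewer sensors than parameters.

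\noindent\textbf{Universal denoising:} Comparing with the best sliding-window rule for an individual signal is due to Weissman \emph{et al.} \cite{DUDE}, and was extended to continuous amplitudes in \cite{SW}. These methods estimate the distribution of contexts, so similar contexts must recur. With scattered sensors on a fine grid, the sensor arrangements do not recur.

\noindent\textbf{Second-order and moment methods:} Nonparametric kriging bounds are known for isotropic stationary Gaussian fields with training data on a regular grid \cite{Krig}. Eldar \emph{et al.} \cite{Toep} estimate a nearly low-rank Toeplitz covariance from a number of entries logarithmic in the dimension. This is the closest precedent that we know for our logarithmic dependence. It concerns second moments and a designed sampling pattern. The optimal nonlinear rule involves autocorrelations of all orders, which are studied for signal recovery in \cite{MRA,MTD}. Arbitrary mixtures are learned from short snapshots in \cite{LRSS}, without shift structure and with polynomial dependence on the alphabet size.

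\noindent\textbf{Self-supervised approach:} Masked losses equal supervised losses in expectation, up to a constant \cite{N2S}, and equivariance extends this to partial supervision \cite{ELIPPS}. The survey \cite{TD} notes that most of this theory is geometric or concerns expected losses. An unbiased loss is not enough here, because an unrestricted local rule can memorize the sample. We need a small class that contains a nearly optimal rule for every field.

\section{Proposed Approach}

We write the optimal rule as attention over the true field, and then replace the field by sparse-core tensors.

\subsection{Preliminaries}

Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density. Put $q(y)=\min_{|a|\le1}\gamma(y-a)=\gamma(|y|+1)$ and $\pi_t=e^{-m}m^t/t!$. For a context $Z=((w_1,y_1),\dots,(w_t,y_t))$, define
\begin{equation}\label{star}
\Psi_*(s,Z)=(\Psi_*^1,\Psi_*^0)=\E_{u\in D:\,s(u)=s}\;\big(x(u),1\big)\prod_{j=1}^t\gamma\big(y_j-x(u+w_j)\big).
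\end{equation}
By Bayes' formula, the optimal rule is $g^*=\Psi_*^1/\Psi_*^0$, and
\begin{equation}\label{excess}
\cE(g):=R(g)-R^*(x)=\E_s\sum_{t\ge0}\pi_t\,\E_{w\in W^t}\int\Psi_*^0\,(g-g^*)^2\,dy .
\end{equation}
For any $\R^2$-valued function $\psi=(\psi^1,\psi^0)$ of $(s,Z)$, put
\begin{equation}\label{norm}
\|\psi\|^2=\E_s\sum_{t\ge0}\pi_t\,\E_{w\in W^t}\int\frac{|\psi(s,Z)|^2}{\prod_jq(y_j)}\,dy .
\end{equation}
Define the rule $g_\psi=\clip(\psi^1/\psi^0)$ where $\psi^0>0$, and $g_\psi=0$ elsewhere.

Let $\cH=L^2(dy/q(y))$ and $\Phi(a)=\gamma(\cdot-a)\in\cH$. Put $\beta^2=2+\max_{|a|\le1}\|\Phi(a)\|_\cH^2$. Let $\cH_L$ be the span of the derivatives $\gamma,\gamma',\dots,\gamma^{(L)}$.

\subsection{Proposed Sparse-Core Attention Module}

Let $T=\prod_l\Z/2K_l\Z$, and let $H\subset T$ be the subgroup of multiples of the strides. A \emph{template} is a function $P=(G,F):T\to\R^2\oplus\cH$, with norm $\|P\|^2=\E_{v\in T}\|P(v)\|^2$. Its response to a context is
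\begin{equation}\label{resp}
\Psi(P)(s,Z)=2^d\,\E_{h\in H}\;G(s+h)\prod_{j=1}^tF(s+h+w_j)(y_j).
\end{equation}
This is attention: the context is the query, the shifts of $F$ are the keys, and $G$ holds the values. For $F=\Phi\circ x$, the product is a softmax score computed on the observed entries only. In general the scores may have either sign.

For a character $\chi_\xi$ of $H$, let $P^\xi=\E_{h\in H}\overline{\chi_\xi(h)}P(\cdot+h)$. These components are orthogonal, they sum to $P$, and $P^\xi(v+h)=\chi_\xi(h)P^\xi(v)$. Call the frequency $\xi$ \emph{active} if $P^\xi\neq0$, and put
\[
[P]=\max_\xi\|P^\xi\|\le\|P\| .
\]

Suppose that $P$ takes values in $\R^2\oplus\cH_L$ and has $k$ active frequencies. Then it is a Tucker tensor $\bm{\mathcal S}\times_1\mathbf U_1\cdots\times_d\mathbf U_d$ with one extra mode of size $L+3$. The fixed factor $\mathbf U_l$ has one column for each residue and each frequency in mode $l$. The core $\bm{\mathcal S}$ lists the values $P^\xi(s)$, so $\|\bm{\mathcal S}\|_0\le kS(L+3)$.

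\stmt{Definition 2 (Solution Set)} Let $1\le\ell\le L$. For each symmetric set of at most $2^\ell$ frequencies, consider the templates with values in $\R^2\oplus\cH_L$, norm at most $\beta$, and active frequencies in that set. Fix a smallest $2^{-L}$-net of these templates, and let $\mathcal P_{\ell,L}$ be the union of the nets. The set $\cG_L$ consists of the rules $g_\psi$ with
\begin{equation}\label{multi}
\psi=\sum_{\ell=1}^L2^{\ell-L}\sum_{i=1}^{2^{L-\ell}}\big(\Psi(P^+_{\ell,i})-\Psi(P^-_{\ell,i})\big),\qquad P^\pm_{\ell,i}\in\mathcal P_{\ell,L}.
\end{equation}

A rule in $\cG_L$ combines many very sparse heads with a few richer ones. It has at most $2L2^L$ active frequencies in total.

\subsection{Proposed Self-supervised Criterion}

Assume $\delta\le1$, and let $\tau=C_1(m+\log(e/\delta))$ with $C_1=C_1(\sigma)\ge1$ sufficiently large. Write $(u_i,y_i)$ for the sensors, and $Z^{-i}$ for the context of $u_i$ with sensor $i$ removed. Put $\Upsilon_c=\sum_{u_i\in B_c}(1+|y_i|)^2$. The masked loss, which skips cells with unusually many or large readings, is
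\[
\mathcal L(g)=\sum_c\mathbf 1\{\Upsilon_c\le\tau\}\sum_{u_i\in B_c}\big(y_i-g(s(u_i),Z^{-i})\big)^2 .
\]
With $\kappa_L=\log|\cG_L|+L$, the reconstruction is
\begin{equation}\label{crit}
(\hat L,\hat g)\in\arg\min_{L\ge1,\ g\in\cG_L}\big\{\mathcal L(g)+2^{d+5}\tau\kappa_L\big\},\qquad \hat x(u)=\hat g(s(u),Z_u).
\end{equation}
The minimum exists because each $\cG_L$ is finite and $\kappa_L\to\infty$. The same measurements are used for learning and for reconstruction.

\section{Recoverability Analysis}

Three lemmas control the error of a ratio, the sensitivity of attention, and the size of the solution set.

\stmt{Lemma 1} For every $\psi$, $\ \cE(g_\psi)\le2\|\psi-\Psi_*\|^2$.

\stmt{Lemma 2} If $\|P\|,\|P'\|\le\beta$, then $\|\Psi(P)-\Psi(P')\|\le e^{Cm}[P-P']$.

\stmt{Lemma 3} $\kappa_L\le CL^32^L(S+\log K)$.

\seeapp{A}

Lemma 2 is a vector-valued form of the Fourier counting lemma of additive combinatorics; see \cite{Green}. Its right side is the largest single component of $P-P'$. A residual may therefore carry most of the energy of the field and still be useless to every local rule, provided that its energy is spread over many frequencies.

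\stmt{Theorem 1 (Universality of Sparse Cores)} For every field $x:\Z^d\to[-1,1]$ and every $L\ge1$,
\[
\min_{g\in\cG_L}R(g)\le R^*(x)+e^{Cm}L2^{-L}.
\]

\seeapp{B}

The bound does not involve $K$, $S$ or $N$, although each cell may have its own spectrum. The proof uses Maurey's sampling argument \cite{Pisier} in the multilevel form of \cite{Giles}. With a single level, the same argument would use $1/\varepsilon$ heads with $1/\varepsilon$ frequencies each, and would miss the optimal rate.

\stmt{Theorem 2 (Recoverability)} Under the sensing model of Sec.~II-A, let $\delta\le1$. For every field $x:\Z^d\to[-1,1]$, the estimator \eqref{crit} satisfies
\begin{equation}\label{oracle}
\Reg(\hat x;x)\le\min_{L\ge1,\ g\in\cG_L}\Big\{2\cE(g)+\frac{2^{d+6}\tau\kappa_L}{M}\Big\}+16\delta ,
\end{equation}
and consequently
\begin{equation}\label{rate}
\Reg(\hat x;x)\le e^{Cm}\sqrt{\frac{S+\log K}{M}}\;\log^{5/2}\!\Big(\frac{eM}{S+\log K}\Big).
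\end{equation}

\stmt{Corollary 1 (Binary Masks)} Suppose instead that each site is observed once with probability $\rho$, independently, and is otherwise missing. Count only the squared errors at missing sites, for both the estimator and the benchmark, and divide by $|D|$. Then \eqref{rate} still holds.

\seeapp{C}

Inequality \eqref{oracle} is the sense in which the prior adapts its complexity. If a rule with few active frequencies is already optimal, the regret has order $\delta\log(e/\delta)$, with a constant linear in $m$. Inequality \eqref{rate} covers the worst case, and no representation error remains in it.

The next result applies to all estimators, including those that attend to the whole field.

\stmt{Theorem 3 (Lower Bound)} Under the sensing model of Sec.~II-A, there is a constant $A=A(m,\sigma,d)\ge1$ with the following property. If $S+\log K\ge A$ and $\delta\ge AS/K$, then
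\[
\inf_{\hat x}\ \sup_{x:\Z^d\to[-1,1]}\Reg(\hat x;x)\ge\frac1A\min\Big\{1,\sqrt{\frac{S+\log K}{M}}\Big\}.
\]

\seeapp{D}

The condition $\delta\ge AS/K$ says that the grid is fine relative to the sample. For $S=1$ it reads $M\le K(1+\log K)/A$. Both conditions hold whenever $M\le(S+\log K)/A$. Hence, for fixed $m,\sigma,d$ and any fixed target regret below $1/A$, order $S+\log K$ sensors are necessary and sufficient, for all windows and strides.

\stmt{Proposition 1 (Dependence on $m$)} There is $c>0$ such that the following holds for all large $m$. If $S=1$, $K=\lfloor e^{cm}\rfloor$ and $M\le2^{-d-1}K$, then every estimator has regret at least $1/4$ on some field. In particular, the factor $e^{Cm}$ in \eqref{rate} cannot be replaced by $e^{o(m)}$.

\seeapp{E}

Solving \eqref{crit} requires exhaustive search. For unit stride, the logarithmic sensor count does not.

\stmt{Theorem 4 (Polynomial Time)} Under the sensing model of Sec.~II-A, let $S=1$ and $\delta\le1$. There is a randomized estimator such that, for every field $x:\Z^d\to[-1,1]$,
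\[
\Reg(\hat x;x)\le e^{Cm}\Big(\frac{1+\log K}{M}\Big)^{1/100}.
\]
Its expected running time is polynomial in $K$ and $M$, in real arithmetic with standard function evaluations and symmetric eigendecompositions.

\seeapp{F}

This algorithm finds the strong frequencies from pairs of sensors. It then builds the higher-order statistics one tensor mode at a time. The second step adapts the implicit moment method of Liu and Li \cite{LL} and Diakonikolas and Kane \cite{DK}. Their mixtures have few components. Ours has one component per site, so we control an operator norm in place of a rank. The exponent $1/100$ is not optimized.

\section{Discussions}

\subsection{Impact of the Stride}
Matching the best unit-stride rule takes order $\log K$ sensors. Matching the best rule whose stride equals its window takes order $K$. The two benchmarks see the same context and differ only in how their weights are shared. At fixed $m$, sharing weights across all shifts thus reduces the cost of self-supervision exponentially.

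\subsection{Impact of the Resolution}
Keep the physical window and the sensor density fixed, and refine the grid. Then $m$ and $M$ are constant while $K$ grows. At unit stride, $\delta$ grows only logarithmically, even if the field has new structure at every scale. Theorem 3 shows that this growth is real. Its hard fields are mixtures of plane waves whose frequencies must be located.

\subsection{What Is Recovered}
A small regret does not imply a small error. If sparse local measurements say little about a field, then $R^*(x)$ is large and every local supervised method fails too. Theorem 2 bounds the advantage that training data can give such a method. It holds for each individual field, so it is unaffected by distribution shift.

\section{Conclusion and Future Directions}

For bounded fields, uniformly scattered sensors and known Gaussian noise, attention over sparse-core Tucker tensors approximates the optimal local rule. At a fixed number of sensors per window, it can be learned from the sample itself with regret $\sqrt{(S+\log K)/M}$ up to logarithms. This rate is optimal on fine grids.

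The results are theoretical, and the factor $e^{Cm}$ limits the worst-case bound to windows that hold few sensors. We leave open the logarithmic gap between Theorems 2 and 3, the rate on coarse grids, and whether the optimal rate is achievable in polynomial time. Fiber-wise sampling, which is common for radio maps, is also not covered.

\appendix

\subsection{Proofs of Lemmas 1--3}

\textit{Lemma 1.} We claim that, pointwise,
\begin{equation}\label{ratio}
\Psi_*^0\,|g_\psi-g^*|=|g_\psi\Psi_*^0-\Psi_*^1|\le|\psi^1-\Psi_*^1|+|\psi^0-\Psi_*^0| .
\end{equation}
Recall that $|\Psi_*^1|\le\Psi_*^0$. There are three cases.
\begin{itemize}
\item If $\psi^0\le0$, the left side is $|\Psi_*^1|\le\Psi_*^0-\psi^0$.
\item If $\psi^0>0$ and $|\psi^1|\le\psi^0$, then $g_\psi\Psi_*^0-\Psi_*^1=g_\psi(\Psi_*^0-\psi^0)+(\psi^1-\Psi_*^1)$.
\item If $\psi^1>\psi^0>0$, then $0\le\Psi_*^0-\Psi_*^1\le(\Psi_*^0-\psi^0)+(\psi^1-\Psi_*^1)$. The case $\psi^1<-\psi^0<0$ is symmetric.
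\end{itemize}
Square \eqref{ratio}, divide by $\Psi_*^0\ge\prod_jq(y_j)$, and use \eqref{excess}.\hfill$\blacksquare$

\smallskip
\textit{Lemma 2.} For Hilbert-space-valued functions $f_0,\dots,f_t$ on $T$, let
\[
\Gamma(v_0,\dots,v_t)=\E_{h\in H}\,f_0(v_0+h)\otimes\cdots\otimes f_t(v_t+h).
\]
The products $f_0^{\xi_0}\otimes\cdots\otimes f_t^{\xi_t}$ are orthogonal on $T^{t+1}$. The average over $h$ keeps exactly those with $\sum_j\xi_j=0$. In such a tuple, any one frequency is determined by the others. Thus, for each $k$,
\begin{equation}\label{count}
\E_{v\in T^{t+1}}\|\Gamma(v)\|^2=\sum_{\xi_0+\dots+\xi_t=0}\ \prod_j\|f_j^{\xi_j}\|^2\le[f_k]^2\prod_{j\ne k}\|f_j\|^2 .
\end{equation}
The function $\Gamma$ is invariant under a common shift in $H$, and $W$ occupies a fraction $2^{-d}$ of $T$. Therefore
\[
\E_s\E_{w\in W^t}\|\Gamma(s,s+w_1,\dots,s+w_t)\|^2\le2^{dt}\,\E_{v\in T^{t+1}}\|\Gamma(v)\|^2 .
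\]
In \eqref{resp}, replace the $t+1$ factors of $P$ by those of $P'$ one at a time. Each resulting term has one factor equal to $G-G'$ or $F-F'$, and its other factors have norm at most $\beta$. Applying \eqref{count} to that factor gives
\[
\|\Psi(P)-\Psi(P')\|^2\le4^d[P-P']^2\sum_t\pi_t(t+1)^2(2^d\beta^2)^t .
\]
Since $(t+1)^2\le4^t$ and $\sum_t\pi_ta^t=e^{m(a-1)}$, the lemma follows.\hfill$\blacksquare$

\smallskip
\textit{Lemma 3.} There are at most $(2^dK+1)^{2^\ell}$ frequency sets at level $\ell$. Each gives a real space of dimension at most $2^\ell S(L+3)$. By the volume bound, its net has at most $(3\beta2^L)^{2^\ell S(L+3)}$ points. Hence $\log|\mathcal P_{\ell,L}|\le C2^\ell L^2\Lambda$. Level $\ell$ of \eqref{multi} uses $2\cdot2^{L-\ell}$ templates, and summing over $\ell$ proves the lemma.\hfill$\blacksquare$

\subsection{Proof of Theorem 1}

\textit{Exact representation.} Identify $T_c$ with $T$ by subtracting $(c_lK_l)_l$ and reducing modulo $(2K_l)_l$. This preserves the residues $s(\cdot)$. Define
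\[
P_c(v)=\big((x(v),1)\mathbf 1_{B_c}(v),\ \Phi(x(v))\big),\qquad v\in T_c .
\]
Then $\|P_c\|\le\beta$. Since $B_c+W\subset T_c$, no window around a site of $B_c$ wraps around the torus. Comparing \eqref{star} and \eqref{resp} gives $\Psi_*=\E_c\Psi(P_c)$.

\textit{Thresholding.} Let $P_{c,\ell}$ be the sum of the components with $\|P_c^\xi\|^2>\beta^22^{-\ell}$. It is real, has norm at most $\beta$, and has at most $2^\ell$ active frequencies. Moreover,
\[
P_{c,0}=0,\qquad[P_c-P_{c,L}]^2\le\beta^22^{-L},\qquad[P_{c,\ell}-P_{c,\ell-1}]^2\le\beta^22^{1-\ell}.
\]
Put $\Delta_{c,\ell}=\Psi(P_{c,\ell})-\Psi(P_{c,\ell-1})$. Lemma 2 and $\Psi(0)=0$ give
\[
\|\Delta_{c,\ell}\|^2\le e^{Cm}2^{-\ell},\qquad\Big\|\Psi_*-\sum_{\ell=1}^L\E_c\Delta_{c,\ell}\Big\|^2\le e^{Cm}2^{-L}.
\]

\textit{Sampling.} Independently for each $\ell$, replace $\E_c\Delta_{c,\ell}$ by the average over $2^{L-\ell}$ independent uniform cells. The expected squared error is at most $\sum_\ell e^{Cm}2^{-\ell}2^{\ell-L}=e^{Cm}L2^{-L}$. Some choice of cells therefore yields a sum $\psi'$ of the form \eqref{multi} with $\|\psi'-\Psi_*\|^2\le e^{Cm}L2^{-L}$. Its templates are not yet in the nets.

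\textit{Rounding.} The Taylor expansion of $\Phi$ is $\Phi(a)=\sum_k(-a)^k\gamma^{(k)}/k!$. For complex $a$ we have $|\gamma(y-a)|=\gamma(y-\Re a)e^{(\operatorname{Im}a)^2/(2\sigma^2)}$, so $\|\Phi(a)\|_\cH\le C$ on $|a|=2$. Cauchy's formula gives $\|\gamma^{(k)}/k!\|_\cH\le C2^{-k}$. Thus $\Phi(a)$ is within $C2^{-L}$ of $\cH_L$ for all $a\in[-1,1]$.

Project the values of each template onto $\R^2\oplus\cH_L$. This projection commutes with taking frequency components. It therefore moves $P_{c,\ell}$ by at most $C2^{-L}$, creates no active frequency, and does not increase the norm. Then round to the net. The weights in \eqref{multi} have total absolute value $2L$, so by Lemma 2 the function $\psi'$ moves by at most $e^{Cm}L2^{-L}$. The resulting $\psi$ has $g_\psi\in\cG_L$ and $\|\psi-\Psi_*\|^2\le e^{Cm}L2^{-L}$. Lemma 1 finishes the proof.\hfill$\blacksquare$

\subsection{Proofs of Theorem 2 and Corollary 1}

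We use complexity regularization \cite{Barron} and the coloring argument of \cite{Janson}.

\textit{Truncation.} For small $\theta=\theta(\sigma)>0$, the compound Poisson variable $\Upsilon_c$ satisfies $\E e^{\theta\Upsilon_c}\le e^{Cm}$. If $C_1$ is large, then
\begin{equation}\label{trunc}
\E[\Upsilon_c\mathbf 1\{\Upsilon_c>\tau\}]\le(2/\theta)e^{Cm-\theta\tau/2}\le\delta .
\end{equation}

\textit{Moments.} Fix $g$. Write $g_u=g(s(u),Z_u)$ and $g_i=g(s(u_i),Z^{-i})$, and likewise for $g^*$. Define
\begin{align*}
X_c(g)&=\mathbf 1\{\Upsilon_c\le\tau\}\sum_{u_i\in B_c}(g_i-g_i^*)(g_i+g_i^*-2y_i),\\
Y_c(g)&=\rho\sum_{u\in B_c}\big[(g_u-x(u))^2-(g^*_u-x(u))^2\big].
\end{align*}
Then $\sum_cX_c(g)=\mathcal L(g)-\mathcal L(g^*)$ and $M\Reg(\hat x;x)=\E\sum_cY_c(\hat g)$.

The Mecke formula \cite[Thm.~4.1]{LP} states here that $\E\sum_{u_i\in B_c}f(u_i,y_i,Z^{-i})=\rho\sum_{u\in B_c}\E f(u,y,Z_u)$, where $y\sim\mathcal N(x(u),\sigma^2)$ is independent of $Z_u$. Without its indicators, $\sum_cX_c$ would therefore have mean $M\cE(g)$. Also $|g_i+g_i^*-2y_i|\le2(1+|y_i|)$. Using \eqref{trunc} and Cauchy--Schwarz, we obtain
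\begin{align*}
&\Big|\sum_c\E X_c-M\cE(g)\Big|\le4N\delta, &&|X_c|\le4\tau, &&\sum_c\E X_c^2\le4\tau M\cE(g),\\
&\sum_c\E Y_c=M\cE(g), &&|Y_c|\le4m, &&\sum_c\E Y_c^2\le16mM\cE(g).
\end{align*}
Put $V_c=Y_c-2X_c$. Since $m\le\tau$,
\[
|V_c|\le12\tau,\qquad\sum_c\E V_c\le8N\delta-M\cE(g),\qquad\sum_c\E V_c^2\le64\tau M\cE(g).
\]

\textit{Concentration.} The variable $V_c$ depends only on the sensors in $T_c$. Within each of the $2^d$ classes of $c$ modulo 2, the sets $T_c$ are disjoint. Let $\lambda=1/(2^{d+6}\tau)$. Apply H\"older's inequality across classes, independence within them, and $e^z\le1+z+z^2$ for $|z|\le1$. This gives
\[
\E e^{\lambda\sum_cV_c}\le\prod_c\big(\E e^{2^d\lambda V_c}\big)^{2^{-d}}\le\exp\Big(\lambda\sum_c\E V_c+2^d\lambda^2\sum_c\E V_c^2\Big)\le e^{8\lambda N\delta}.
\]
Multiply by $e^{-\kappa_L}$ and sum over all pairs $(L,g)$. Since $\sum_L|\cG_L|e^{-\kappa_L}\le1$, Jensen's inequality gives $\E[\sum_cV_c(\hat g)-\kappa_{\hat L}/\lambda]\le8N\delta$. By the definition of $\hat g$, for any $g\in\cG_L$,
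\begin{align*}
M\Reg(\hat x;x)&\le\E\Big[2\sum_cX_c(\hat g)+\kappa_{\hat L}/\lambda\Big]+8N\delta\\
&\le2\sum_c\E X_c(g)+\kappa_L/\lambda+8N\delta\ \le\ 2M\cE(g)+\kappa_L/\lambda+16N\delta .
\end{align*}
As $N\le M$, this proves \eqref{oracle}.

\textit{The rate.} Let $\mu=\log(e/\delta)$. By Theorem 1 and Lemma 3, the regret is at most $e^{Cm}(L2^{-L}+\mu L^32^L\delta)$ for every $L\ge1$. Choose $2^L$ within a constant factor of $\delta^{-1/2}\mu^{-3/2}$, which is possible because this quantity is bounded below. Then $L\le C\mu$, and \eqref{rate} follows.\hfill$\blacksquare$

\smallskip
\textit{Corollary 1.} Let $\cE^\circ(g)$ be the excess risk under a binary mask when site $u$ is deleted from $Z_u$. The optimal rule is still $g^*$, because the offsets are independent of $u$. A given set of $t$ distinct offsets has probability at most $\rho^t$, and its Poisson probability is $e^{-m}\rho^t$. Hence $\cE^\circ(g)\le e^m\cE(g)$.

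Repeat the proof above with $\cE^\circ$, and sum $Y_c$ over missing sites only. Independence of the sites replaces the Mecke formula. Now $\sum_c\E Y_c=(1-\rho)M\cE^\circ(g)\le M\cE^\circ(g)$, and all other estimates are unchanged.\hfill$\blacksquare$

\subsection{Proof of Theorem 3}

We build a random field on which the benchmark improves on the zero estimate by $c_0/n$, while no estimator improves on it by more than half as much. The constants $\varepsilon\le1$, $A_0\ge1$ and $A\ge16A_0^2$ are chosen at the end, in this order.

\textit{Step 1: The field.} Let $J_l=K_l/S_l$, $J=K/S$ and $z(v)=(\lfloor v_l/S_l\rfloor)_l$. Put $n=\lceil A_0/\sqrt\delta\rceil$ and $Q=\lfloor\sqrt J\rfloor$. Either $n=1$, or $n\le2A_0/\sqrt\delta\le\sqrt J/2$. In both cases $nQ\le\lceil J/2\rceil$. We can thus choose disjoint sets $\Xi_1,\dots,\Xi_n$ of $Q$ characters of $\prod_l\Z/J_l\Z$, such that no two distinct chosen characters are conjugate.

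Draw independent pairs $\theta_i=(a_i,\chi_i)$, with $a_i$ uniform in $\{\pm1\}^S$ and $\chi_i$ independently uniform in $\Xi_i$. Every cell of $\Z^d$ independently draws a uniform index $i$ and a uniform phase $\varphi$, and carries the pattern
\[
f(v)=a_i(s(v))\,\Re\big(e^{\mathrm i\varphi}\chi_i(z(v))\big).
\]
Given $\theta=(\theta_i)_i$, we have $\E x(u)^2=1/2$. The correlation $\E x(u)x(v)$ vanishes for sites in different cells. Within a cell it equals $r(u,v)/2$, where
\[
r(u,v)=\frac1n\sum_ia_i(s(u))a_i(s(v))\Re\chi_i\big(z(v)-z(u)\big).
\]

\textit{Step 2: The benchmark.} The value $r(u,u+w)$ depends on $u$ only through $s(u)$. Hence $g=\clip\big(\alpha\sum_{(w,y)\in Z_u}y\,r(u,u+w)\big)$ is a local rule.

Let $u\in D$ and $w\in W$ be uniform, and put $\zeta=z(u+w)-z(u)$. Given $s(u)$ and $s(u+w)$, the vector $\zeta$ is uniform modulo $(J_l)_l$. By orthogonality, the conditional mean of $r^2$ lies in $[1/(2n),1/n]$.

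Given $s(u)$ and $w$, the two sites share a cell with probability $\prod_l(1-|\zeta_l|/J_l)$, and $|\zeta_l|\le\lceil J_l/2\rceil$. A factor with $J_l\ge2$ is at least $1/3$. A factor with $J_l=1$ is determined by the two residues in coordinate $l$, and has mean at least $1/2$. So $\E[r^2\mathbf 1\{\text{same cell}\}]\ge3^{-d}/(2n)$.

Clipping cannot increase the error. The first two moments of a Poisson sum now give
\[
\E R(g)\le\frac12-\frac{\alpha m3^{-d}}{2n}+\frac{\alpha^2\big(m(1+\sigma^2)+m^2\big)}{n}.
\]
Taking $\alpha$ to be a small multiple of $1/m$, we find $c_0=c_0(\sigma,d)>0$ such that
\begin{equation}\label{gain}
\E R^*(x)\le\tfrac12-c_0/n .
\end{equation}

\textit{Step 3: Arbitrary estimators.} Give the estimator Poisson measurements on all cells that meet $\bigcup_cT_c$. There are at most $3^dN$ of them. Fix a cell $B\subset D$. The least average error on $B$ is $\frac12-\mathsf G$, where $\mathsf G=\E_{u\in B}\E\big(\E[x(u)\mid\text{data}]\big)^2$.

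Let $\mathsf O$ be the data outside $B$, and let $\mu$ be the conditional law of the pattern on $B$ given $\mathsf O$. Put $k(a,a')=\langle\Phi(a),\Phi(a')\rangle_\cH$, $\ \bar k(f,f')=\E_{v\in B}k(f(v),f'(v))$ and $\langle f,f'\rangle=\E_{v\in B}f(v)f'(v)$. Write the posterior mean by Bayes' formula, bound the density of the readings in $B$ below by $\prod_jq(y_j)$, and expand the square. This gives
\[
\mathsf G\le\E\iint\langle f,f'\rangle\sum_t\pi_t\bar k(f,f')^t\,d\mu\,d\mu=\E\iint\langle f,f'\rangle\,e^{m(\bar k(f,f')-1)}\,d\mu\,d\mu .
\]
The law $\mu$ is invariant under $f\mapsto-f$, and $k$ is bounded on $[-1,1]^2$. Therefore
\[
\mathsf G\le e^{Cm}\,\E\iint|\langle f,f'\rangle|\,\big|\bar k(f,f')-\bar k(f,-f')\big|\,d\mu\,d\mu .
\]

Let $f,f'$ have parameters $(a,\chi)$ and $(a',\chi')$, and put $o=\E_sa(s)a'(s)$. On $B$, the coordinates $s(v)$ and $z(v)$ are independent. Thus $|\langle f,f'\rangle|\le|o|\mathbf 1\{\chi=\chi'\}$. Since $\gamma$ and $q$ are even, $k(b,b')-k(b,-b')$ is odd in each argument. The signs therefore factor out, and the second factor in the integral is at most $C|o|$.

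Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathsf O$, and put $o_i=\E_sa_i(s)a_i'(s)$. The sets $\Xi_i$ are disjoint, so
\begin{equation}\label{overlap}
\mathsf G\le\frac{e^{Cm}}{n^2}\sum_{i=1}^n\E\big[o_i^2\,\mathbf 1\{\chi_i=\chi_i'\}\big].
\end{equation}

\textit{Step 4: Information.} Given $\theta$, the data of one cell have density $n^{-1}\sum_ip_{\theta_i}$. The terms are independent, and each has squared norm at most $e^{Cm}$ in the analogue of \eqref{norm} for a cell. The marginal density is at least $\prod_jq(y_j)$. Bounding relative entropy by $\chi^2$-divergence shows that one cell carries mutual information at most $e^{Cm}/n$ about $\theta$. The cells are independent given $\theta$, and the $\theta_i$ are independent. Hence $I_i=I(\theta_i;\theta_i')$ satisfies
\[
\sum_iI_i\le I(\theta;\mathsf O)\le e^{Cm}N/n .
\]

Consider the event $E_i=\{o_i^2\ge\varepsilon,\ \chi_i=\chi_i'\}$. Under the product of the marginals, Hoeffding's inequality bounds its probability by $p=2e^{-S\varepsilon/2}/Q$. Since $Q\ge\sqrt J/2$ and $S+\log J\ge\log K$,
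\[
\log(1/p)\ge\varepsilon\Lambda/4-2\log2\ge\varepsilon\Lambda/8
\]
whenever $\Lambda\ge12/\varepsilon$. Data processing for the indicator of $E_i$ gives $\Pr(E_i)\le(I_i+\log2)/\log(1/p)$. Substitute this in \eqref{overlap}, and use $N/(\Lambda n^2)\le1/(\delta n^2)\le A_0^{-2}$. We obtain
\[
\mathsf G\le\frac{e^{Cm}}n\Big(\varepsilon+\frac1{\varepsilon A_0^2}+\frac1{\varepsilon\Lambda}\Big).
\]
Choose $\varepsilon$, then $A_0$, then $A$, so that $\mathsf G\le c_0/(2n)$ for $\Lambda\ge A$. By \eqref{gain}, every estimator has average regret at least $c_0/(2n)\ge c_0\min\{1,\sqrt\delta\}/(4A_0)$. Enlarging $A$ completes the proof.\hfill$\blacksquare$

\subsection{Proof of Proposition 1}

Let $x$ have independent uniform signs on one cell, repeated periodically. On average at most $2^dM\le K/2$ of the $K$ signs are sensed. Every estimator therefore has average error at least $1/2$.

By the bounded differences inequality, with probability at least $1-Ke^{-K/32}$ any two distinct shifts of $x$ differ on at least a quarter of $W$. On this event, consider the local rule that finds the shift by maximum likelihood and outputs its central value. A wrong shift that differs from the true one at $j$ sensors is preferred with probability at most $e^{-j/(2\sigma^2)}$. Here $j$ is Poisson with mean at least $m/4$. With $c=(1-e^{-1/(2\sigma^2)})/8$, the rule errs with probability at most $Ke^{-2cm}\le e^{-cm}$. Hence $\E R^*(x)\to0$ as $m\to\infty$.

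For the last assertion, take $N=\lfloor2^{-d-1}K/m\rfloor$. Then $\delta\le e^{-cm/2}$ for large $m$.\hfill$\blacksquare$

\subsection{Proof of Theorem 4}

Put $\eta=\delta^{1/50}$, so that $N=\Lambda\eta^{-50}/m$. We show that the regret is at most $e^{Cm}\sqrt\eta$. We may assume $\eta\le1/(C_2m)$ for a large constant $C_2$, since otherwise the zero estimate suffices. All losses are at most 4, so events of probability $e^{Cm}\eta$ may be ignored. The algorithm outputs zero whenever one of the dimension or attempt bounds below is exceeded.

\textit{Step 0: Quantization and splitting.} Partition $[-1/\eta,1/\eta]$ into intervals of length at most $\eta$, and add one bin for the rest of $\R$. This takes $Q\le C\eta^{-2}$ bins. Resampling a reading uniformly within its interval changes its law by at most $C\eta$ in total variation, and the last bin has probability at most $C\eta$. Mark each sensor independently with probability $\eta$. By coupling, the best local rule that sees only the bins of unmarked sensors has risk at most $R^*(x)+Cm\eta$. It suffices to compete with that rule.

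Let $p(b|a)$ be the probability of bin $b$ at field value $a$. Put $\nu(b)=\max_{|a|\le1}p(b|a)+1/Q$, so that $\sum_b\nu(b)\le C$. For $z=(w,b)$, define vectors in $\R^{KQ}$ by
\[
\phi_u(z)=\frac{p(b|x(u+w))}{\sqrt{K\nu(b)}},\qquad U(z)=\sqrt{K/\nu(b)}\;\mathbf e_z ,
\]
where $\mathbf e_z$ is a standard basis vector. If $z$ is a sensor in the window of $u$, then
\begin{equation}\label{feat}
\E U(z)=\phi_u,\qquad\|\phi_u\|\le1,\qquad\E\,U(z)U(z)^{\mathrm T}\preceq\mathbf I .
\end{equation}
Define $\mathbf A_tf=\E_{u\in D}f(u)\phi_u^{\otimes t}$ on $L^2(D)$ with the uniform measure. For $t$ quantized sensors, the optimal rule is the entrywise ratio of $\mathbf A_tx$ to $\mathbf A_t1$. We construct small subspaces $\mathcal V_t$, with orthogonal projections $\Pi_t$, for which $\epsilon_t=\|(\mathbf I-\Pi_t)\mathbf A_t\|_{\rm op}^2$ is small. Set $\mathcal V_0=\R$.

\textit{Step 1: Strong frequencies.} Let $F_c(v)=(p(b|x(v))/\sqrt{\nu(b)})_b$ on $T_c\cong T$, and let $\omega(\xi)=\E_c\|F_c^\xi\|^2$. Here $H=T$, and $\sum_\xi\omega(\xi)\le1$.

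Each $T_c$ holds at least two marked sensors with the same probability $p_0\ge c\eta^2$. If it does, pick two at random, $(v,b)$ and $(v',b')$, and record
\[
\Re\chi_\xi(v-v')\,\mathbf 1\{b=b'\}/(p_0\nu(b)).
\]
Otherwise record zero. This is an unbiased estimate of $\|F_c^\xi\|^2$, bounded by $C\eta^{-4}$. Let $\hat\omega(\xi)$ be its average over cells. Hoeffding's inequality within the $2^d$ parity classes gives
\[
\Pr\big(\max_\xi|\hat\omega(\xi)-\omega(\xi)|>\eta\big)\le CKe^{-cN\eta^{10}}\le C\eta .
\]
Outside this event, $\Xi=\{\xi:\hat\omega(\xi)\ge2\eta\}$ has at most $1/\eta$ elements, and $\omega\le3\eta$ off $\Xi$.

Let $\mathcal V_1$ be spanned by the real and imaginary parts of $\chi_\xi|_W\otimes\mathbf e_b$, over $\xi\in\Xi$ and all bins $b$. Then $\dim\mathcal V_1\le C\eta^{-3}$. For a unit vector $f\perp\mathcal V_1$, put $\tilde f(\xi)=\sum_{w\in W}f(w,\cdot)\chi_\xi(w)$. This vanishes on $\Xi$, and $\sum_\xi\|\tilde f(\xi)\|^2=2^dK$. Extending the average over $u\in B_c$ to the torus and using Parseval's identity,
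\[
\E_{u\in D}\langle f,\phi_u\rangle^2\le\frac{2^d}K\sum_{\xi\notin\Xi}\omega(\xi)\|\tilde f(\xi)\|^2\le3\cdot4^d\eta .
\]
Thus $\epsilon_1\le C\eta$.

\textit{Step 2: Training examples.} Let $t_0$ be the least integer with $\sum_{t>t_0}\pi_t\le\eta$. Then
\[
\eta<\sum_{t\ge t_0}\pi_t\le m^{t_0}/t_0!\le64^{-t_0}e^{64m},
\]
and in particular $t_0\le Cm/\eta$.

An \emph{attempt} draws a uniform cell $c$ and splits the unmarked sensors of $T_c$ into two groups by fair coins. It picks a random sensor $(u,y_0)$ of the first group in $B_c$. It then picks $2t_0$ sensors $z_1,\dots,z_{2t_0}$ of the second group in $u+W$, in random order. It fails if there are too few sensors. On success, $u$ is uniform in $D$, and $y_0,z_1,\dots,z_{2t_0}$ are independent given $u$. Using $(2t)!\le4^t(t!)^2$, the success probability is at least
\[
c\,e^{-m}\frac{(m/4)^{2t_0}}{(2t_0)!}\ge c\,e^{-m}64^{-t_0}\Big(\frac{m^{t_0}}{t_0!}\Big)^2\ge e^{-Cm}\eta^3 .
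\]

Make $\lceil\eta^{-21}\rceil$ attempts, and let the evaluation site be uniform in $D$. The sets $T_c$ of the drawn cells and of the evaluation site are pairwise disjoint, except with probability $C\eta^{-42}/N\le Cm\eta$. We may therefore analyze the attempts and the evaluation as if they used independent copies of the unmarked process. That process is also independent of Step 1. By Markov's inequality for the number of attempts needed, we obtain $t_0$ batches of $\lceil\eta^{-16}\rceil$ examples, except with probability $e^{Cm}\eta$.

\textit{Step 3: Higher orders.} For $t=2,\dots,t_0$, let $\Theta_t=\Pi_{t-1}\otimes\Pi_1$. Inductively, its rank is at most $C\eta^{-6}$. On a fresh batch, average and symmetrize the matrices
\[
\Theta_t\big(U(z_1)\otimes\cdots\otimes U(z_t)\big)\big(U(z_{t+1})\otimes\cdots\otimes U(z_{2t})\big)^{\mathrm T}\Theta_t .
\]
By \eqref{feat}, the result is unbiased for $\Theta_t\mathbf A_t\mathbf A_t^*\Theta_t$. Its mean squared Frobenius error is at most $(\operatorname{rank}\Theta_t)^2\eta^{16}\le C\eta^4$. The error is thus at most $\eta$ at every stage, except with probability $Ct_0\eta^2\le Cm\eta$.

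Let $\mathcal V_t$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\eta$. Since $\mathbf A_t\mathbf A_t^*$ has trace at most 1, we get $\dim\mathcal V_t\le1/\eta$. Also $\|(\Theta_t-\Pi_t)\mathbf A_t\|_{\rm op}^2\le3\eta$. Next,
\[
\mathbf I-\Theta_t\preceq(\mathbf I-\Pi_{t-1})\otimes\mathbf I+\mathbf I\otimes(\mathbf I-\Pi_1).
\]
The Gram matrix of $((\mathbf I-\Pi_{t-1})\otimes\mathbf I)\mathbf A_t$ is the entrywise product of the Gram matrix of $(\mathbf I-\Pi_{t-1})\mathbf A_{t-1}$ with $(\langle\phi_u,\phi_{u'}\rangle)_{u,u'}$. For positive semidefinite matrices, Schur's inequality bounds the norm of an entrywise product by the norm of one factor times the largest diagonal entry of the other. So the first term contributes at most $\epsilon_{t-1}$, and likewise the second contributes at most $\epsilon_1$. Hence $\epsilon_t\le\epsilon_{t-1}+\epsilon_1+3\eta$, and $\epsilon_t\le Ct\eta$.

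\textit{Step 4: Reconstruction.} For $0\le t\le t_0$, use the last batch to average $y_0\Pi_t\bigotimes_{j\le t}U(z_j)$ and $\Pi_t\bigotimes_{j\le t}U(z_j)$. Call the results $\psi^1_t$ and $\psi^0_t$. They estimate $\mathbf A_tx$ and $\mathbf A_t1$ with squared bias at most $\epsilon_t$ and variance at most $C\eta^{16}\dim\mathcal V_t\le C\eta$.

At a site whose window holds $t\le t_0$ unmarked sensors, order them at random and output the clipped ratio $g_\psi$ of the corresponding entries. If $t>t_0$, which has probability at most $\eta$, output zero.

Given $t$, the context $(z_1,\dots,z_t)$ has probability $(\mathbf A_t1)(z)\prod_j\sqrt{\nu(b_j)/K}$. By the pointwise bound \eqref{ratio} and Cauchy--Schwarz, the conditional excess risk is at most
\[
2\Big(\sum_b\nu(b)\Big)^{t/2}\big(\|\psi_t^1-\mathbf A_tx\|+\|\psi_t^0-\mathbf A_t1\|\big).
\]
Its expectation is at most $C^{t+1}\sqrt\eta$. Averaging over the Poisson count $t$, whose mean is at most $m$, gives $e^{Cm}\sqrt\eta$.

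Finally, store $\mathcal V_t$ in the coordinates of $\mathcal V_{t-1}\otimes\mathcal V_1$. The projection of a product vector is computed by the recursion $\Pi_t(f\otimes f')=\Pi_t(\Pi_{t-1}f\otimes\Pi_1f')$, and so are the required entries of $\psi_t^0$ and $\psi_t^1$. All dimensions, batch sizes and $t_0$ are polynomial in $K$, $m$ and $1/\eta$. Since $m\le M$ and $1/\eta\le M$, the running time is as claimed.\hfill$\blacksquare$

\end{document}
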